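# MST on Core-Periphery Networks: A Superconstant Lower Bound for Indivisible Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avin, Borokhovich, Lotker and Peleg proposed three axioms under which a sparse network can rank and aggregate data in constant time. For minimum spanning tree (MST) construction on such networks, the best known bounds are $O(\log n)$ and the trivial $\Omega(1)$. We show that constant time is impossible when edge weights are *indivisible*, that is, when a message consists of $O(\log n)$ bits and $O(1)$ unaltered weights. There are networks with $m=O(n)$ links that satisfy all three axioms, on which every such algorithm, even a randomized one, needs $\Omega(\log\log n/\log\log\log n)$ rounds. The same holds for networks of diameter 2. Against comparison-based algorithms the weights $1,\dots,m$ suffice, so for these the bound holds in the CONGEST model. Against arbitrary local computation we use larger weights. The bound remains valid if we charge only for the weights that pass between core and periphery, and in that relaxed model we give a matching algorithm.

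## 1. Introduction

A designer who wants the speed of a complete network, but cannot afford its links, needs to know which tasks become slower when links are removed.

Consider sorting and MST construction. On the complete graph both take a constant number of rounds [Lenzen, 2013; Jurdziński and Nowicki, 2018; Nowicki, 2021]. The *core-periphery networks* of [Avin et al., 2014] keep only a clique-like core, to which every other node can deliver a message in constant time. Such a network may have just $O(n)$ links, and it can still sort one value per node in constant time. For MST, Avin et al. gave an $O(\log^2 n)$-round algorithm and listed $\Omega(1)$ as the lower bound. The running time was later reduced to $O(\log n)$ [Balliu et al., 2016].

Can it be reduced to a constant, as eventually happened on the complete graph? We show that it cannot, for algorithms that transmit weights as indivisible items. A message may hold $b$ unaltered weights together with $O(\log n)$ bits, and the bits may be any function of the sender's knowledge. The usual case is $b=O(1)$.

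This model includes the algorithms above. Those for core-periphery networks follow Borůvka's method, and only compare and forward weights. On the complete graph, Lenzen's sorting algorithm replaces the weights by their ranks using comparisons, after which the ranks can be treated as ordinary bits.

| Networks | Upper bound | Lower bound |
|---|---|---|
| Complete graph | $O(1)$ [Nowicki, 2021] | $\Omega(1)$ |
| Core-periphery | $O(\log n)$ [Balliu et al., 2016] | $\Omega\left(\frac{\log\log n}{\log\log\log n}\right)$, new |
| Diameter 2 | $O(\log n)$ [Lotker et al., 2006] | $\Omega\left(\frac{\log\log n}{\log\log\log n}\right)$, new |
| Core-periphery, relaxed model | $O\left(1+\frac{\log\log n}{\log(b\log\log n)}\right)$, randomized, new | $\Omega\left(1+\frac{\log\log n}{\log(b\log\log n)}\right)$, new |

*Table 1: Rounds for MST with indivisible weights. In the first three rows $b=O(1)$. The relaxed model limits only the number of weights on links between core and periphery.*

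Table 1 lists the results. The lower bound relies on no conjecture, allows randomization, and holds even if all nodes know the topology. The matching algorithm shows that counting the weights that enter and leave the core cannot give a better bound. In the relaxed model, constant time is possible exactly when $b=(\log n)^{\Omega(1)}$.

The idea of the lower bound is as follows. We build a graph in which fragments of the MST merge in pairs, over up to $\Theta(\log n)$ levels. Each merge has many candidate edges, placed so far apart that in $T$ rounds they can be compared only through the core. With degrees $\Theta(T)$, this spacing leaves room for $T^{-O(T)}$ candidates per node on each level. If $\log n\ge T^{cT}$ for a suitable constant $c$, the levels together have more candidates than the links to the core can serve. Some candidate is then never compared with a competitor, and its endpoints cannot tell whether it is the lightest.

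Two things are not proved here. First, the lower bound does not cover CONGEST algorithms that hash or combine weights short enough to fit in the bit part of a message. Second, outside the relaxed model a gap up to $O(\log n)$ remains. The true complexity there may be logarithmic, since a small core resembles the massively parallel model with sublinear memory, where a conditional $\Omega(\log n)$ bound is known (see [Coy et al., 2024]).

We turn to related work. MST construction needs polynomial time on some networks of diameter 3, but $O(\log n)$ rounds suffice for diameter 2 [Lotker et al., 2006]. We know of no earlier superconstant lower bound for diameter 2 or for core-periphery networks, even for comparison-based algorithms. The polynomial bounds, starting with [Peleg and Rubinovich, 2000], rely on a narrow bottleneck, which the axioms exclude. Lower bounds for communication within a clique face barriers from circuit complexity [Drucker et al., 2014]. Our argument avoids them by giving the core unlimited power. A similar restriction on how input values are handled was used for distributed selection in [Kuhn et al., 2007].

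The closest earlier results concern labels. With weights up to $W$, labels of $\Theta(\log n\log W)$ bits are needed to answer path-bottleneck queries in trees [Katz et al., 2004] and to certify an MST in one round [Korman and Kutten, 2007]. Our use of nested fragments comes from those proofs. They do not give a time bound here, because the core also takes part in the checking, and because several rounds allow nearby nodes to share labels (cf. [Feuilloley et al., 2021]). The spacing of the candidates is what prevents such sharing. To handle arbitrary local computation, we use the known fact that the greater-than function has small discrepancy [Viola, 2015; Braverman and Weinstein, 2016; Srinivasan and Yehudayoff, 2023].

Our algorithm combines several known tools: removal of short cycles [Garay et al., 1998], sampling and filtering [Karger et al., 1995], filtering by path-maximum labels [Kor et al., 2013], contraction of high-degree nodes [Jurdziński and Nowicki, 2018; Nowicki, 2021], and pooling the bandwidth of nearby nodes [Kuhn and Schneider, 2020].

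Section 2 defines the networks and the models, Section 3 proves the lower bound, and Section 4 gives the matching algorithm.

## 2. Core-periphery networks and indivisible weights

### 2.1. Preliminaries

The network is a connected simple graph $G(V,E)$ with $n$ nodes and $m$ links. Each link $e$ has a distinct positive integer weight $w(e)$, initially held by its two endpoints. Communication is synchronous, with one message per link, direction and round. At the end, each node must declare which of its links belong to the MST. An edge is *redundant* if its endpoints are joined by a path of lighter edges. The MST consists exactly of the edges that are not redundant.

For $S\subseteq V$, let $\partial(S)$ be the set of links with exactly one endpoint in $S$. The distance to an edge is the distance to its nearer endpoint. Logarithms are to base 2, and $n$ is assumed to be sufficiently large.

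### 2.2. The axioms

Let $V$ be partitioned into a core $\mathcal C$ and a periphery $\mathcal P$. We call the links of $\partial(\mathcal C)$ *boundary links*. Following [Avin et al., 2014], the network is a *$\mathcal{CP}$-network* if it satisfies three axioms.

- $\mathcal A_B$ (balanced boundary). A core node with $d$ neighbors in $\mathcal C$ has $O(d+1)$ neighbors in $\mathcal P$.
- $\mathcal A_E$ (clique emulation). Within the core, all pairs of nodes can exchange distinct messages in $O(1)$ rounds.
- $\mathcal A_C$ (convergecast). One message from every periphery node can be delivered to the core in $O(1)$ rounds.

As in the algorithms of that paper, the convergecast moves messages along fixed routes, which can also be used in reverse.

### 2.3. The models

A message consists of a bit string and a list of weights. Each listed weight is a copy of one that the sender holds, and is tagged with the name of its edge. The bits, the choice of weights to send, and the output may be arbitrary functions of everything the node has seen, including the numerical values of the weights it holds. All nodes know the topology and share a random string.

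**(i) Basic model.** Every message has $O(\log n)$ bits and at most $b$ weights.

**(ii) Relaxed model.** A message on a boundary link has at most $b$ weights. Other messages may have any number of weights. The number of bits in a message is bounded by an arbitrary function of $n$.

Every algorithm for the basic model is also one for the relaxed model.

An algorithm is *comparison-based* if each node's actions depend on the weights it holds only through their relative order. For weights $1,\dots,m$, a comparison-based CONGEST algorithm is an algorithm in the basic model with $b=O(1)$.

## 3. A lower bound for MST on core-periphery networks

**Theorem 1.** *Let $b,T\ge1$ be integers, let $\Delta=100bT$, and suppose that*
$$\Delta^{4T+2}\le \tfrac12\log n .$$
*There is an $n$-node $\mathcal{CP}$-network with $O(n)$ links on which every $T$-round MST algorithm in the relaxed model fails with probability more than $1/3$ for some weights. The same holds for a network with $O(n)$ links whose core is one node adjacent to all others. Moreover, on both networks:*

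1. *If the algorithm is comparison-based, the weights can be taken to be a permutation of $1,\dots,m$.*
2. *If the algorithm is deterministic and works in the basic model, weights of $O(\Delta^{T+2}\log n)$ bits suffice.*

The weights in part 2 always have $O(\log^{3/2}n)$ bits, and they are polynomial in $n$ when $b$ and $T$ are constants. For general randomized algorithms, the proof uses much larger integers.

**Corollary 1.** *In both models of Section 2.3, constructing an MST with success probability $2/3$ requires $\Omega\left(1+\frac{\log\log n}{\log(b\log\log n)}\right)$ rounds on some $\mathcal{CP}$-networks and on some networks of diameter 2. In particular, comparison-based CONGEST algorithms require $\Omega(\log\log n/\log\log\log n)$ rounds on both families.*

*Proof.* Let $L=\log\log n$ and $T=\lfloor L/(24\log(bL))\rfloor$. If $T=0$, the bound is the trivial $\Omega(1)$. Otherwise
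$$(4T+2)\log(100bT)\le 12\,T\log(bL)\le L/2\le L-1,$$
so Theorem 1 applies. ∎

The rest of this section proves Theorem 1.

### 3.1. The network

Let $h=\lfloor\frac12\log n\rfloor$ and $N=2^h$. Then $h\ge\Delta^{4T+2}$ and $N\le\sqrt n$.

**Lemma 1.** *There is an $N$-node graph $H$, with its edges partitioned into nonempty classes $E_1,\dots,E_q$, such that:*

1. *Distinct edges of the same class are at distance more than $4T$.*
2. *If every edge of $E_i$ is lighter than every edge of $E_j$ whenever $i<j$, then the minimum spanning forest of $H$ consists of the lightest edge of each class. In particular, $q<N$.*
3. *$H$ has maximum degree at most $\Delta$ and at least $\Delta N/4$ edges.*

*Proof.* Let $H_0$ be a single node. Given $H_j$, let $S_j$ be a maximal set of nodes that have degree less than $\Delta$ and pairwise distances more than $4T$. Form $H_{j+1}$ from two copies of $H_j$ by joining the two copies of each node of $S_j$. The classes of $H_{j+1}$ are, in order, those of the first copy, those of the second copy, and the set of new edges if it is nonempty. Let $H=H_h$.

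The projection from $H_{j+1}$ onto $H_j$ maps each edge to an edge or a node, so it does not increase distances. Two new edges project to distinct nodes of $S_j$. Two edges of an old class project to distinct edges of one class of $H_j$. Part 1 follows by induction.

If $S_j$ is empty, then all nodes of $H_j$ have degree $\Delta$, and all later sets are empty too. So whenever $S_j$ is nonempty, all earlier sets are nonempty and $H_j$ is connected. It follows that all edges of a class join the same two components of the graph formed by the preceding classes. Kruskal's algorithm takes exactly the lightest of them, which proves part 2.

The degree bound holds by construction. The average degrees $d_j$ of the graphs $H_j$ satisfy $d_{j+1}=d_j+|S_j|/2^j$. Suppose that $d_h<\Delta/2$. Then in each $H_j$, more than half of the nodes have degree less than $\Delta$. By maximality, each of these is within distance $4T$ of $S_j$. A ball of radius $4T$ has at most $\Delta^{4T+1}$ nodes, so $|S_j|/2^j\ge 1/(2\Delta^{4T+1})$. Summing over $j$ gives $d_h\ge h/(2\Delta^{4T+1})\ge\Delta/2$, a contradiction. ∎

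The network $G$ has a clique of $\lceil\sqrt n\rceil$ nodes as its core. Every other node has exactly one link to the core, and these links are divided evenly among the core nodes. We place $H$ on $N$ of the periphery nodes and add no further links.

Then $G$ has $O(n)$ links. Each core node has at most $\lceil\sqrt n\rceil$ periphery neighbors, and clique emulation and convergecast take one round each. So all three axioms hold. For the second network of the theorem, replace the clique by a single node. The argument below applies to both.

We use weights of the following form. Let $Y$ be a positive integer, and number the links by $\mathrm{id}:E\to\{1,\dots,m\}$. An edge $e\in E_i$ receives an integer *value* $\mathrm{val}(e)\in(-Y,2Y]$ and the weight
$$w(e)=m\bigl(3Yi+\mathrm{val}(e)\bigr)+\mathrm{id}(e).$$
For links outside $H$ we use the same formula with $i=q+1$ and value $0$. The weights are distinct, they increase with the class index, and the links outside $H$ are the heaviest. By Lemma 1, an edge of $H$ is in the MST of $G$ if and only if it is the lightest in its class.

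### 3.2. Isolated edges

For an edge $e$ of $H$, let $A(e)$ be the set of nodes within distance $T$ of $e$ in $H$. Call $e$ *isolated* in an execution if no weight of an edge in its class, including $w(e)$ itself, is sent over a link of $\partial(A(e))$.

**Lemma 2.** *In every $T$-round execution, at most $2bTN$ edges of $H$ are not isolated.*

*Proof.* Let $e\in E_i$ be an edge that is not isolated. We claim that some weight of class $i$ crosses the boundary link of a node within distance $2T$ of $e$ in $H$.

Consider the first round in which a weight of class $i$ crosses $\partial(A(e))$. Before this round, the nodes of $A(e)$ hold no weight of class $i$ except $w(e)$, and no other node holds $w(e)$.

Suppose that the weight leaves $A(e)$. Then it is $w(e)$, and it reached its sender along at most $T-1$ edges of $H$. All neighbors of the sender in $H$ therefore lie in $A(e)$. So the weight leaves over the sender's boundary link.

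Suppose instead that the weight enters $A(e)$. Then it is $w(g)$ for some other $g\in E_i$, and it has traveled along at most $T$ links from an endpoint of $g$. This route cannot lie entirely in $H$, since $e$ and $g$ are at distance more than $4T$. Its last link outside $H$ is the boundary link of a node within distance $T$ of $A(e)$ in $H$. This proves the claim.

Charge $e$ to such a crossing. No crossing is charged twice, because two edges charging it would be in the same class and at distance at most $4T$. The $N$ boundary links of $H$ carry at most $2bTN$ weights in total. ∎

Choose one *designated* edge $f_i$ in each class $E_i$. At least $\Delta N/4-N\ge24bTN$ edges of $H$ are not designated. Averaging Lemma 2 gives the following.

**Observation 1.** *For every distribution on weights and every $T$-round algorithm, some non-designated edge is isolated with probability at least $11/12$.*

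The *record* of an execution at $e$ lists, for every message sent over $\partial(A(e))$, its bit string and the names of the edges whose weights it carries. It omits the numerical weights. The number of possible records is therefore at most some number $K$ that does not depend on $Y$. The record also determines whether $e$ is isolated.

**Lemma 3.** *Fix the random string, an edge $e\in E_i$, and all weights outside $E_i$. Suppose that the assignments $w$ and $w'$ give the same record at $e$, and that $e$ is isolated in both. Let $w''$ agree with $w$ on $e$ and with $w'$ elsewhere. Then under $w''$, the nodes of $A(e)$ act as under $w$, all other nodes act as under $w'$, and the record is unchanged.*

*Proof.* Initially, the nodes of $A(e)$ have the same inputs as under $w$, and the other nodes have the same inputs as under $w'$. The common record names no edge of $E_i$. Hence the messages over $\partial(A(e))$ are identical under $w$ and $w'$, including their numerical weights. The lemma follows by induction on the rounds. ∎

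### 3.3. Proof of Theorem 1

An isolated edge can still learn about its competitors through the bit strings. The next lemma, a form of the discrepancy bound for greater-than, limits what it can learn.

Let $\eta=\sum_{d=1}^Y 1/d$. A *random offset* takes each value $d\in\{1,\dots,Y\}$ with probability $1/(\eta d)$.

**Lemma 4.** *Let $x$ be uniform in $\{1,\dots,Y\}$, and let $\delta$ be an independent random offset. For all sets of integers $P\subseteq[1,Y]$ and $Q\subseteq(-Y,2Y]$,*
$$\bigl|\Pr[x\in P,\ x+\delta\in Q]-\Pr[x\in P,\ x-\delta\in Q]\bigr|\le 15/\eta .$$

*Proof.* Let $\kappa(d)=1/d$ for $0<|d|\le Y$, and $\kappa(d)=0$ otherwise. The difference of the probabilities equals
$$\frac1{\eta Y}\sum_{x\in P,\,y\in Q}\kappa(y-x).$$
By Parseval's identity, convolution with $\kappa$ has operator norm $\sup_\theta\bigl|2\sum_{d=1}^Y\sin(d\theta)/d\bigr|$ on $\ell^2(\mathbb Z)$. It suffices to consider $0<\theta\le\pi$. The terms $\sin(d\theta)/d$ with $d\le1/\theta$ contribute at most $1$ in absolute value. By Abel summation, the remaining terms contribute at most $\theta/\sin(\theta/2)\le\pi$. So the norm is at most $2(1+\pi)$. By Cauchy–Schwarz, the difference is at most $2(1+\pi)\sqrt{Y\cdot3Y}/(\eta Y)<15/\eta$ in absolute value. ∎

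**The general case.** Suppose that a $T$-round algorithm succeeds with probability at least $2/3$ for all weights. Choose $Y$ so large that $\eta>60K$.

Define a distribution $\mu$ as follows. Choose a uniform $x_i\in\{1,\dots,Y\}$ for each class and a random offset $\delta_g$ for each non-designated edge $g$, all independently. Set
$$\mathrm{val}(f_i)=x_i,\qquad \mathrm{val}(g)=x_i+\delta_g\quad\text{for } g\in E_i\setminus\{f_i\}.$$
Let $e\in E_i$ be the edge given by Observation 1 for $\mu$. Define $\mu'$ in the same way, except that $\mathrm{val}(e)=x_i-\delta_e$. The edge $e$ is never in the MST under $\mu$, and is always in the MST under $\mu'$.

Fix an endpoint $u$ of $e$. Let $\mathcal E$ be the event that $e$ is isolated and $u$ declares that $e$ is not in the MST. Then
$$\Pr_\mu[\mathcal E]-\Pr_{\mu'}[\mathcal E]\ \ge\ \Bigl(\frac23-\frac1{12}\Bigr)-\frac13\ =\ \frac14 .$$
By averaging, we can fix the random string, all $x_j$ with $j\ne i$, and all $\delta_g$ with $g\neq e$, so that this inequality still holds.

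The weights outside $E_i$ are now fixed. The weights in $E_i\setminus\{e\}$ are determined by $x=x_i$, and $w(e)$ is determined by $y=\mathrm{val}(e)$. By Lemma 3, the pairs $(x,y)$ for which $\mathcal E$ occurs with a given record form a product set $P\times Q$. So $\mathcal E$ is a disjoint union of at most $K$ product sets, and Lemma 4 gives
$$\Pr_\mu[\mathcal E]-\Pr_{\mu'}[\mathcal E]\le15K/\eta<1/4,$$
a contradiction.

**Part 1.** Replacing all weights by their ranks changes neither the MST nor the actions of a comparison-based algorithm. So the algorithm fails with the same probability on a permutation of $1,\dots,m$.

**Part 2.** The set $A(e)$ has at most $4\Delta^T$ nodes, each with at most $2\Delta$ links. A record thus describes at most $16T\Delta^{T+1}$ messages. In the basic model each description takes $O(b\log n)$ bits, so we may take $\log K=O(\Delta^{T+2}\log n)$.

Let $Y=2K$, and choose the $x_i\in\{1,\dots,Y\}$ uniformly and independently. Give $f_i$ the value $2x_i-1$ and the other edges of $E_i$ the value $2x_i$. By Observation 1, there are a non-designated edge $e\in E_i$ and a choice of all $x_j$, $j\ne i$, such that $e$ is isolated for more than $K$ values of $x_i$. Two of these values, $x<x'$, give the same record.

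Now give $e$ its value for $x$, and give the rest of $E_i$ their values for $x'$. Since $2x<2x'-1$, the edge $e$ is in the MST. By Lemma 3, its endpoints act as they do for $x_i=x$, where $e$ is not in the MST. So the algorithm errs on one of these two inputs. All the weights used have $O(\log K+\log n)$ bits. ∎

## 4. A matching algorithm in the relaxed model

We now show that Corollary 1 is tight for $\mathcal{CP}$-networks in the relaxed model.

Fix a core node as the *coordinator*. By Axiom $\mathcal A_E$ the core has constant diameter, so the coordinator can collect all weights held in the core in $O(1)$ rounds. Together with Axiom $\mathcal A_C$, this gives two operations that take $O(1)$ rounds each:

- Every periphery node exchanges $b$ weights with the coordinator.
- Every node *publishes* a bit string, making it known to all nodes.

Let $G_{\mathcal P}$ be the graph induced by the periphery. In the relaxed model, any number of weights can travel a distance $d$ in $G_{\mathcal P}$ within $d$ rounds. The goal is to deliver to the coordinator every edge of $G_{\mathcal P}$ that is not redundant.

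### 4.1. Description of the algorithm

An edge that has few lighter edges near one of its endpoints lies in a sparse subgraph, and can be sent directly. Any other edge joins two large groups of nodes, each connected by lighter edges. These groups can be contracted, and their members can pool their access to the core.

Let $L=\log\log n$ and $r=8+\lceil16L/\log(bL)\rceil$. Let $s_0$ be the least power of 2 that is at least $\log^8n$. A *scale* is a power of 2 between $s_0$ and $n$. Steps 3–5 are performed for all scales $s$ in parallel.

1. **Local comparisons.** Each periphery node collects the weights within distance $2r$ in $G_{\mathcal P}$ and publishes their relative order. Discard every edge that is the heaviest on a cycle of $G_{\mathcal P}$ of length at most $2r$. The remaining graph $G'$ has girth more than $2r$.

   For an edge $e$ of $G'$, count for each endpoint the nodes it can reach by at most $r$ edges of $G'$ that are lighter than $e$. Let $\sigma(e)$ be the smaller of the two counts.

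2. **Sparse edges.** Deliver all edges with $\sigma(e)<s_0$ to the coordinator.

3. **Leaders and teams.** Call a node $u$ *active* if it can reach at least $s$ nodes by at most $r$ edges of $G'$. For an active $u$, let $t(u)$ be the least weight such that this is possible with edges of weight at most $t(u)$. Let $\Gamma_u$ be the set of nodes so reached.

   Scan the active nodes in increasing order of $t(u)$, breaking ties by ID. If $\Gamma_u$ is disjoint from the sets of all earlier leaders, make $u$ a *leader* and set $\ell(u)=u$. Otherwise, let $\ell(u)$ be the earlier leader of least ID whose set meets $\Gamma_u$. The *team* of a leader $z$ is $W_z=\Gamma_z\cup\ell^{-1}(z)$.

   Let $G_s$ be the multigraph on the leaders that has an edge $\ell(u)\ell(v)$ of weight $w(e)$ for each edge $e=uv$ with $s\le\sigma(e)<2s$.

4. **Sampling.** Sample each edge of $G_s$ independently with probability $s^{-1/2}$, and deliver the sample to the coordinator.

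5. **Filtering.** An edge of $G_s$ *survives* if it is not a loop and its ends are not joined in $G_s$ by a path of lighter sampled edges. Identify the survivors and deliver them to the coordinator.

6. **Output.** The coordinator computes and publishes the MST of the delivered edges together with all links incident to the core.

The scan in Step 3 needs no further communication. Its outcome depends only on the order of $t(u)$ and $t(v)$ for pairs with $\Gamma_u\cap\Gamma_v\ne\emptyset$. Both are weights of edges within distance $2r$ of a common node, so their order was published in Step 1.

### 4.2. Correctness

**Claim 1.** *Every edge of $G_{\mathcal P}$ that is not delivered is redundant. Hence the output is the MST of $G$.*

*Proof.* This is clear for the edges discarded in Step 1.

Let $e=uv$ satisfy $s\le\sigma(e)<2s$. Then $u$ is active and $t(u)<w(e)$. The sets $\Gamma_u$ and $\Gamma_{\ell(u)}$ meet, and $t(\ell(u))\le t(u)$. So $u$ is joined to $\ell(u)$ by edges lighter than $e$, and likewise $v$ is joined to $\ell(v)$.

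In particular, every edge of $G_s$ corresponds to a walk between its two leaders that uses no heavier edge. If $e$ does not survive, then $\ell(u)$ and $\ell(v)$ coincide or are joined in $G_s$ by edges lighter than $e$. In either case, $u$ and $v$ are joined in $G$ by edges lighter than $e$. ∎

### 4.3. Running time analysis

**Claim 2.** *For every $s\ge1$, the edges with $\sigma(e)<s$ can be oriented with out-degrees at most $3s^{1/r}$.*

*Proof.* Let $k=\lceil s^{1/r}\rceil$. Suppose that some of these edges form a subgraph of minimum degree at least $k+2$, and let $e$ be its heaviest edge. Without $e$, the subgraph has minimum degree at least $k+1$ and girth more than $2r$. Each endpoint of $e$ therefore reaches at least $k^r\ge s$ nodes by at most $r$ lighter edges, contradicting $\sigma(e)<s$.

So we can repeatedly remove a node of degree at most $k+1\le3s^{1/r}$, orienting its remaining edges away from it. ∎

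At scale $s$, every team has at least $s$ nodes, all within distance $2r$ of its leader. Every node belongs to at most two teams of that scale. Define the *quota* of a leader $z$ as $2s^{-1/4}|W_z|$. The quota is at least $2s^{3/4}$.

**Claim 3.** *In $O(r)$ rounds, all leaders of all scales can send to the coordinator, or receive from it, lists of weights whose lengths are within their quotas.*

*Proof.* Publish the lengths of the lists. Split each item evenly, as a fractional load, among the members of its leader's team. The total load of a node is at most $\sum_s4s^{-1/4}=O(1/\log^2n)$, which is less than 1.

By Hall's theorem, each item can therefore be assigned to a member of its team so that no node gets two items. All nodes compute the same assignment. Each item travels between the leader and its assigned node in $G_{\mathcal P}$, and between that node and the coordinator by convergecast or its reverse. ∎

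**Claim 4.** *With high probability, Step 4 takes $O(r)$ rounds.*

*Proof.* Orient the edges with $s\le\sigma(e)<2s$ by Claim 2. Since $r\ge8$ and $s\ge s_0$, the out-degrees are at most $3(2s)^{1/8}\le s^{1/4}$. Assign an edge with tail $u$ to the leader $\ell(u)$.

The expected number of sampled edges assigned to a leader $z$ is at most $s^{-1/4}|W_z|$. This is half of its quota, and is at least $\log^6n$. By the Chernoff bound and a union bound, with high probability no quota is exceeded. The leaders collect their sampled edges in $O(r)$ rounds, and Claim 3 applies. ∎

**Claim 5.** *With high probability, Step 5 takes $O(r)$ rounds.*

*Proof.* We first identify the survivors. The coordinator computes the minimum spanning forest $F_s$ of the sampled edges of $G_s$. It publishes this forest and the order of its edges. A non-loop edge $e$ of $G_s$ fails to survive exactly when its ends are connected in $F_s$ and the heaviest edge on the path between them is lighter than $e$.

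Take a centroid decomposition of $F_s$. A leader $z$ has at most $1+\log n$ ancestors in it. For each of them, the coordinator sends $z$ the largest weight on the path from $z$ to that ancestor. These lists are within the quotas.

The path between two leaders passes through their lowest common ancestor in the decomposition, so its largest weight appears in one of their two lists. Each leader forwards its list to distance $2r+1$ in $G_{\mathcal P}$. The endpoints of each edge then decide whether it survives, and publish the answer.

It remains to deliver the survivors. Fix a nonempty set $U$ of leaders of scale $s$, and reveal the sampling decisions in increasing order of weight. Whether an edge survives is determined before its own decision is revealed. The sampled survivors form a forest, so fewer than $|U|$ of them have both ends in $U$.

Suppose that $U$ spans at least $s^{3/4}|U|$ survivors. Then the first $\lceil s^{3/4}|U|\rceil$ decisions made for these survivors include fewer than $|U|$ successes. The expected number of successes in that many independent trials is at least $s^{1/4}|U|\ge|U|\log^2n$. By the Chernoff bound, this event has probability at most $\exp(-|U|\log^2n/8)$.

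There are at most $n^j$ sets of size $j$ and at most $\log n$ scales. So with high probability, every nonempty $U$ spans fewer than $s^{3/4}|U|$ survivors. Repeatedly removing a leader of minimum degree then assigns each survivor to one of its ends, with fewer than $2s^{3/4}$ survivors per leader. This is within the quotas, and Claim 3 completes the proof. ∎

Step 1 takes $O(r)$ rounds and Step 6 takes $O(1)$. By Claim 2, Step 2 takes $O(1+s_0^{1/r}/b)$ rounds. Since $s_0\le2^{8L+1}$, the choice of $r$ gives $s_0^{1/r}\le2\sqrt{bL}$, so Step 2 takes $O(1+\sqrt{L/b})$ rounds. This is $O(1)$ if $b\ge L$. If $b<L$, it is $O(\sqrt L)=O(r)$, because then $r\ge8L/\log L$.

The whole algorithm thus takes $O(r)$ rounds with high probability, and it only compares and forwards weights. Together with Claim 1 and Corollary 1, this proves our last result.

**Theorem 2.** *In the relaxed model, a randomized comparison-based algorithm constructs the MST of any $\mathcal{CP}$-network in*
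$$O\!\left(1+\frac{\log\log n}{\log(b\log\log n)}\right)$$
*rounds with high probability. For every $b\ge1$, this worst-case bound is optimal in that model up to a constant factor.*

## References

Avin, C., Borokhovich, M., Lotker, Z., and Peleg, D. (2014). Distributed computing on core-periphery networks: Axiom-based design. In *Proc. ICALP*. arXiv:1404.6561.

Balliu, A., Fraigniaud, P., Lotker, Z., and Olivetti, D. (2016). Sparsifying congested cliques and core-periphery networks. In *Proc. SIROCCO*.

Braverman, M. and Weinstein, O. (2016). A discrepancy lower bound for information complexity. *Algorithmica*, 76.

Coy, S., Czumaj, A., Mishra, G., and Mukherjee, A. (2024). Log diameter rounds MST verification and sensitivity in MPC. arXiv:2408.00398.

Drucker, A., Kuhn, F., and Oshman, R. (2014). On the power of the congested clique model. In *Proc. PODC*.

Feuilloley, L., Fraigniaud, P., Hirvonen, J., Paz, A., and Perry, M. (2021). Redundancy in distributed proofs. *Distributed Computing*, 34.

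Garay, J. A., Kutten, S., and Peleg, D. (1998). A sublinear time distributed algorithm for minimum-weight spanning trees. *SIAM J. Computing*, 27.

Jurdziński, T. and Nowicki, K. (2018). MST in $O(1)$ rounds of congested clique. In *Proc. SODA*.

Karger, D. R., Klein, P. N., and Tarjan, R. E. (1995). A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 42.

Katz, M., Katz, N. A., Korman, A., and Peleg, D. (2004). Labeling schemes for flow and connectivity. *SIAM J. Computing*, 34.

Kor, L., Korman, A., and Peleg, D. (2013). Tight bounds for distributed minimum-weight spanning tree verification. *Theory of Computing Systems*, 53. arXiv:1512.04832.

Korman, A. and Kutten, S. (2007). Distributed verification of minimum spanning trees. *Distributed Computing*, 20.

Kuhn, F., Locher, T., and Wattenhofer, R. (2007). Tight bounds for distributed selection. In *Proc. SPAA*.

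Kuhn, F. and Schneider, P. (2020). Computing shortest paths and diameter in the hybrid network model. In *Proc. PODC*.

Lenzen, C. (2013). Optimal deterministic routing and sorting on the congested clique. In *Proc. PODC*.

Lotker, Z., Patt-Shamir, B., and Peleg, D. (2006). Distributed MST for constant diameter graphs. *Distributed Computing*, 18.

Nowicki, K. (2021). A deterministic algorithm for the MST problem in constant rounds of congested clique. In *Proc. STOC*. arXiv:1912.04239.

Peleg, D. and Rubinovich, V. (2000). A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. *SIAM J. Computing*, 30.

Srinivasan, S. and Yehudayoff, A. (2023). The discrepancy of greater-than. arXiv preprint.

Viola, E. (2015). The communication complexity of addition. *Combinatorica*, 35.
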